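\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{gallery}[theorem]{Gallery of Notations}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\pt}{\partial}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ev}{\mathrm e}
\newcommand{\od}{\mathrm o}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trn}[1]{|\!|\!|#1|\!|\!|}

\title{Boundary Stabilization of Vlasov--Fokker--Planck Equations\\
with Arbitrary Bounded Electric Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear Vlasov--Fokker--Planck equation on an interval, in diffusive scaling, with a boundary feedback given by a real $2\times2$ matrix. If both columns of the matrix have $\ell^1$-norm at most one, perturbations of zero mass decay exponentially in the Maxwellian-weighted $L^2$-norm. This holds for every bounded, time-dependent electric field and uniformly in the Knudsen number $\e\in(0,1]$. Among matrices with non-negative entries the condition is also necessary for positivity-preserving stabilization under all bounded fields. The proof uses a Lyapunov function that couples the solution with the solution of the field-free problem.
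\end{abstract}

\section{Introduction.}

This paper concerns boundary feedback laws for the linear Vlasov--Fokker--Planck (VFP) equation on an interval. A matrix $K$ prescribes which part of the outgoing particles is reflected and which part is injected at the opposite end. We ask which matrices damp perturbations, at a rate independent of the Knudsen number $\e$, when only a bound on the electric field is known.

For hyperbolic systems, boundary stabilization is usually proved with weighted quadratic Lyapunov functions and dissipative boundary conditions \cite{BC}. For kinetic equations with stiff relaxation, hypocoercivity was used in \cite{GHY,HJZ}. The problem studied here was posed by Herty, Jin and Zhu \cite{HJZ}. Assuming that a regular solution exists, they obtain exponential decay for smooth fields of size at most $1/64$ and for symmetric, doubly stochastic $K$. Unless the boundary condition is periodic, they also need an inequality between the size of the field and the boundary values of the unknown solution.

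More is known for other geometries. Hypocoercivity with Maxwell walls and no force is established in \cite{BCMT,CM}. General time-independent drifts with such walls are treated in \cite{CGMM}, for a fixed scaling. For non-equilibrium steady states see \cite{IOS,Die,Mon}. Time-dependent forces in the whole space are considered in \cite{DLNZ} under a smallness assumption, and in \cite{PR} for Lipschitz drifts with confinement. These works do not cover a general feedback between the two ends. They also do not give rates that are uniform in $\e$ for large, rough, time-dependent fields.

We prove well-posedness and uniform exponential decay of zero-mass perturbations in weighted $L^2$, for all bounded measurable fields and all $K$ whose columns have $\ell^1$-norm at most one. The decay extends to the $H^1_x$-norm of \cite{HJZ} if the field is Lipschitz in $x$ and vanishes at the ends, and if this norm of the solution is locally bounded in time. For matrices with non-negative entries we show that the condition on $K$ cannot be relaxed. Whether it is necessary for matrices with negative entries is left open.

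The main tool is the function $\mathcal E$ in \eqref{lyap}. It transfers $L^1$-contraction from the field-free problem to the problem with a field, with a loss that does not depend on $\e$. It is an analytic counterpart, valid also for signed feedback, of the use of Girsanov's theorem in coupling arguments, see e.g.\ \cite{BKS}. We combine it with the space-time Poincar\'e inequality of \cite{AAMN}, a hypoelliptic estimate in the spirit of \cite{Bou}, and a sum of two norms as in the proof of Harris' theorem in \cite{HM}.

Section \ref{sec2} states the problem and the results. Section \ref{outline} reduces the main theorem to four estimates, which are proved in Sections \ref{sec:wp}--\ref{sec:smooth}. The spatial derivative is treated in Section \ref{sec:V}, and the necessity of the condition on $K$ in Section \ref{sec:nec}.

\begin{gallery}
Let $\Omega=(0,1)\times\R$, $M(v)=(2\pi)^{-1/2}e^{-v^2/2}$ and $d\mu=M\,dx\,dv$. The space $H=L^2(\mu)$ has norm $\|\cdot\|$ and scalar product $\ip\cdot\cdot$. We set
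\[
\|g\|_1=\int_\Omega|g|\,d\mu\le\|g\|,\qquad \|g\|_V^2=\|g\|^2+\|\pt_xg\|^2,\qquad Y=\{g\in H:\pt_vg\in H\},
\]
and $Y'$ is the dual of $Y$. The norms of $L^2(M\,dv)$ and $L^2(\R_t;H)$ are $|\cdot|_M$ and $\trn\cdot$. The adjoint of $\pt_v$ in $H$ is $\pt_v^*=v-\pt_v$. For $u=u(v)$ we use the standard inequalities
\begin{equation}\label{gauss}
\Big|u-\int uM\,dv\Big|_M\le|u'|_M,\qquad |vu|_M+\sup_v|u|\sqrt M\le C(|u|_M+|u'|_M).
\end{equation}
The letter $C$ denotes absolute constants unless stated otherwise. For $v>0$ the incoming and outgoing boundary values are
\[
g_\inn(v)=\begin{pmatrix}g(0,v)\\ g(1,-v)\end{pmatrix},\qquad
g_\out(v)=\begin{pmatrix}g(0,-v)\\ g(1,v)\end{pmatrix}.
\]
The reflection of $g$ and its even and odd parts are
\[
\check g(x,v)=g(1-x,-v),\qquad g_\ev=\tfrac12(g+\check g),\qquad g_\od=\tfrac12(g-\check g).
\]
We fix an even $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and a non-negative $\chi_0\in C_c^\infty(0,1)$ with integral one. Finally, $\mathbf 1=(1,1)^T$.
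\end{gallery}

\section{The VFP equation with boundary feedback and the main results.}\label{sec2}

\subsection{Setting of the problem.}

Let $0<\e\le1$. For a perturbation $f=f(t,x,v)$ we consider
\begin{equation}\label{VFP}
\e\pt_tf+v\pt_xf-E\pt_vf=\frac1\e\pt_v\Big(M\pt_v\frac fM\Big),\qquad
f_\inn=Kf_\out,\qquad K=\begin{pmatrix}k_{00}&k_{10}\\k_{01}&k_{11}\end{pmatrix}.
\end{equation}
This is the system of \cite{HJZ}, with the same labelling of the entries. We work with $g=f/M$. Then $\|g\|_1$ is the $L^1$-norm of $f$, while $\|g\|$ and $\|g\|_V$ are the norms of $f/\sqrt M$ used in \cite{HJZ}. The mass is $\int f\,dx\,dv=\int g\,d\mu$. The system becomes
\begin{equation}\label{eq}
\e\pt_tg+v\pt_xg+\pt_v^*J=0,\qquad J=\e^{-1}\pt_vg+Eg+F,\qquad g_\inn=Kg_\out,
\end{equation}
with $F=0$. We call $J$ the flux. A source $F\in L^2_{\rm loc}([0,\infty);H)$ is needed in the proofs; it is zero unless mentioned.

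\begin{definition}\label{def:sol}
A solution with datum $g_0\in H$ is a function $g\in C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);Y)$ such that
\begin{equation}\label{weak}
\int_0^\infty\big(\ip J{\pt_v\phi}-\ip g{\e\pt_t\phi+v\pt_x\phi}\big)\,dt=\e\ip{g_0}{\phi(0)}
\end{equation}
for all $\phi\in C_c^\infty([0,\infty)\times[0,1]\times\R)$ with $\phi_\out=K^T\phi_\inn$.
\end{definition}

\subsection{Statement of the results.}

\begin{condition}\label{assE}
The field $E=E(t,x)$ is measurable and $|E|\le L$ for some $L<\infty$.
\end{condition}

\begin{condition}\label{assK}
The feedback satisfies $|k_{00}|+|k_{01}|\le1$ and $|k_{10}|+|k_{11}|\le1$.
\end{condition}

We call $K$ \emph{conservative} if $k_{00}+k_{01}=k_{10}+k_{11}=1$. In this case the test functions $\chi(v/n)$, $n\to\infty$, show that the mass is constant. Under Assumption \ref{assK} we define $\delta=\delta(K)\in(0,1]$ by
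\[
\delta=1\ \text{ if $K$ is conservative},\qquad
\delta=\min\Big\{1,\,1-\tfrac12\sum_{i,j}k_{ij}\Big\}\ \text{ otherwise}.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{assE} and \ref{assK} hold and let $0<\e\le1$. Every $g_0\in H$ has a unique solution. If $K$ is conservative, suppose in addition that $g_0$ has zero mass. Then
\begin{equation}\label{decay}
\|g(t)\|\le\Lambda e^{-t/\Lambda}\|g_0\|\quad(t\ge0),\qquad
\Lambda=\exp\big(C_*\delta^{-6}(1+L^4)\big),
\end{equation}
where $C_*$ is an absolute constant.
\end{theorem}

The same estimate holds for the spatial derivative of regular solutions.

\begin{theorem}\label{thmV}
In the situation of Theorem \ref{main}, suppose also that $|\pt_xE|\le L$ and $E(t,0)=E(t,1)=0$, and that $\|g(t)\|_V$ is bounded on $[0,T]$ for every $T$. Then, with a larger absolute constant $C_*$,
\[
\|g(t)\|_V\le\Lambda e^{-t/\Lambda}\|g_0\|_V\qquad(t\ge0).
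\]
\end{theorem}

For the converse, we call a matrix with non-negative entries \emph{robustly stabilizing at $\e$} if the following holds for every bounded measurable field:
\begin{itemize}
\item[(S1)] every non-negative $g_0\in H$ has a non-negative solution;
\item[(S2)] every solution with zero initial mass satisfies $\|g(t)\|_1\to0$ as $t\to\infty$.
\end{itemize}

\begin{theorem}\label{thmN}
Let $K$ have non-negative entries and fix any $\e\in(0,1]$.
\begin{itemize}
\item[(a)] Suppose a column sum of $K$ exceeds one. Then there are $T>0$, a bounded $T$-periodic field, a number $\lambda>1$ and a non-negative $\Phi\in C_c^\infty(\Omega)$, $\Phi\ne0$, such that every non-negative solution satisfies $\ip{g(nT)}\Phi\ge\lambda^n\ip{g_0}\Phi$ for all $n\in\mathbb N$.
\item[(b)] $K$ is robustly stabilizing at $\e$ if and only if Assumption \ref{assK} holds.
\end{itemize}
\end{theorem}

We add some comments.
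\begin{itemize}
\item The matrices in \cite[Theorems 2.4 and 2.5]{HJZ} have $k_{00}=k_{11}\in[0,1]$ and $k_{01}=k_{10}=1-k_{00}$, so $\delta=1$. Theorem \ref{thmV} removes the smallness of $E$, the conditions on its higher derivatives and the condition on the traces of the solution. It keeps an a priori regularity assumption, as \cite{HJZ} does, while Theorem \ref{main} needs none. We do not recover the numerical constants stated in \cite{HJZ}, and the exponents in $\Lambda$ are not optimized.
\item For conservative $K$ satisfying Assumption \ref{assK}, the constant $\Lambda$ depends on $L$ alone. Hence $K=K(\e)$ may vary arbitrarily in this class. In \cite{HJZ} the periodic condition is singled out as $\e\to0$, and it is asked whether other Lyapunov functions give more. Theorem \ref{main} shows that they do. We make no claim about the absence of boundary layers.
\item The matrix with $k_{00}=k_{01}=3/5$ and $k_{10}=k_{11}=0$ is a strict Euclidean contraction, hence dissipative in the sense of the hyperbolic theory. We shall see that it gives a well-posed problem with property (S1). By Theorem \ref{thmN}, it fails (S2) for some bounded field.
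\end{itemize}

\section{Proof of the main results.}

\subsection{Outline and reduction of Theorem \ref{main} to four estimates.}\label{outline}

Let $g_0$ be as in Theorem \ref{main}. Let $g^\circ$ be the solution with the same $\e$, $K$ and $g_0$ but with $E=0$. Lemma \ref{lem:wp} gives existence, uniqueness and
\begin{equation}\label{A}
\|g(t)\|^2+\e^{-2}\int_0^t\|\pt_vg\|^2ds\le Ce^{C(1+L^2)t}\Big(\|g_0\|^2+\int_0^t\|F\|^2ds\Big).
\end{equation}
Lemma \ref{lem:free} gives a positive integer $T_0\le C\delta^{-6}$ such that
\begin{equation}\label{B}
\|g^\circ(T_0)\|\le\tfrac12\|g_0\|.
\end{equation}
Lemma \ref{lem:lyap} gives, for every $T>0$,
\begin{equation}\label{C}
\|g(T)\|_1\le\big(1-\tfrac34\theta\big)\|g_0\|_1+\theta\|g^\circ(T)\|_1,\qquad\theta=\tfrac14e^{-L^2T/2}.
\end{equation}
Lemma \ref{lem:smooth} gives, with $R=e^{C(1+L^2)}$,
\begin{equation}\label{D}
\|g(T)\|\le\tfrac12\|g_0\|+R\|g_0\|_1,\qquad T=1,2,\dots
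\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Let $n$ be the least integer with $2^n\ge16R$, and put $T=nT_0\le C\delta^{-6}(1+L^2)$. The condition on the mass is preserved in time. Thus \eqref{B} can be iterated, and $\|g^\circ(T)\|_1\le\|g_0\|/(16R)$. For $\mathcal N(g)=\|g\|_1+\frac\theta{4R}\|g\|$, estimates \eqref{C} and \eqref{D} give
\[
\mathcal N(g(T))\le\Big(1-\frac\theta2\Big)\|g_0\|_1+\frac34\,\frac\theta{4R}\|g_0\|\le\Big(1-\frac\theta2\Big)\mathcal N(g_0).
\]
Assumption \ref{assE} is invariant under time shifts, so this estimate can be iterated too. We obtain $\|g(mT)\|\le8R\theta^{-1}e^{-m\theta/2}\|g_0\|$ for $m\in\mathbb N$. For intermediate times we use \eqref{A}. The numbers $T$, $R$, $\theta^{-1}$ and $e^{C(1+L^2)T}$ are all at most $\exp(C\delta^{-6}(1+L^4))$, and \eqref{decay} follows.
\end{proof}

\subsection{Traces and well-posedness.}\label{sec:wp}

The following one-dimensional trace lemma goes back to Baouendi and Grisvard \cite{BG}; see \cite{NV} for the present state of the theory. We include the reflection argument.

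\begin{lemma}\label{lem:trace}
Fix $v_0>0$. Let $\mathcal W$ be the space of $u\in L^2(0,1;H^1(\R))$ that vanish for $|v|>v_0$ and satisfy $v\pt_xu\in L^2(0,1;H^{-1}(\R))$, with the graph norm. Then $\mathcal W\cap C^\infty([0,1];H^1(\R))$ is dense in $\mathcal W$, and the traces at $x=0,1$ extend to bounded maps $\mathcal W\to L^2(|v|\,dv)$.
\end{lemma}

\begin{proof}
For density, dilate in $x$ about $1/2$ and then mollify in $x$. For $u$ smooth in $x$, integration of $\pt_x\int v(1-x)^2u^2\,dv$ gives
\begin{equation}\label{signed}
\Big|\int_\R v\,u(0,v)^2dv\Big|\le C_{v_0}\|u\|_{\mathcal W}^2 .
\end{equation}
Let $Pu(v)=u(v)$ for $v>0$ and $Pu(v)=\frac45u(-2v)+\frac15u(-v/2)$ for $v<0$. Then $P$ is bounded on $H^1(\R)$, and
\[
\int_\R v\,(Pu)\,\phi\,dv=\int_0^\infty vu\,\big[\phi(v)-\tfrac15\phi(-v/2)-\tfrac45\phi(-2v)\big]dv .
\]
The bracket vanishes at $v=0$, so its extension by zero is in $H^1(\R)$ when $\phi$ is. Hence $P$ is bounded for the graph norm, and \eqref{signed} applies to $Pu$ with $2v_0$ in place of $v_0$. By the triangle inequality $\int_{v<0}|v|(Pu)^2\le\frac{16}{25}\int_{v>0}vu^2$. Therefore $\frac9{25}\int_{v>0}vu(0,v)^2\le C_{v_0}\|u\|_{\mathcal W}^2$. The other three half-lines are treated by symmetry.
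\end{proof}

Let $g\in L^2_{\rm loc}Y$ satisfy \eqref{weak}. Let $g^n$ be $\chi(v/n)$ times the mollification of $g$ in time at scale $1/n$. On compact subintervals of $(0,\infty)$ and for large $n$, it is smooth in $t$ with values in $\mathcal W$, and
\begin{equation}\label{approx}
g^n\to g\ \text{ in }L^2Y,\qquad(\e\pt_t+v\pt_x)g^n\to-\pt_v^*J\ \text{ in }L^2Y'.
\end{equation}
Both operations preserve the boundary condition on test functions. Green's formula and \eqref{weak} thus give $\iint_{v>0}vM(g^n_\inn-Kg^n_\out)\cdot\phi_\inn\,dv\,dt=0$. As $\phi_\inn$ is arbitrary away from $v=0$, we get $g^n_\inn=Kg^n_\out$.

If $g$ is a solution, then also $g^n\to g$ in $H$, locally uniformly in $t>0$. For $0<t_1<t_2$ and any smooth $\phi$ with compact support in $v$ we obtain
\begin{equation}\label{green}
\begin{aligned}
\e\Big[\ip g\phi\Big]_{t_1}^{t_2}={}&\int_{t_1}^{t_2}\big(\ip g{\e\pt_t\phi+v\pt_x\phi}-\ip J{\pt_v\phi}\big)dt\\
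&+\lim_n\int_{t_1}^{t_2}\!\!\int_0^\infty vM\,(g^n_\inn\cdot\phi_\inn-g^n_\out\cdot\phi_\out)\,dv\,dt .
\end{aligned}
\end{equation}
The reflection $\check g$ satisfies the differential equation with flux $-\check J$, so \eqref{green} also holds for $\check g$, $g_\ev$ and $g_\od$ with their fluxes.

Now let $U$ be a vector of linear combinations of solutions and their reflections, with vector of fluxes $\mathbf J$. Let $\beta(t,x,y)$ be smooth, with bounded Hessian $\nabla^2\beta$ in $y$, and with $\pt_t\beta,\pt_x\beta$ of at most quadratic growth in $y$. Then
\begin{equation}\label{chain}
\begin{aligned}
\e\Big[\int\beta(U)\,d\mu\Big]_{t_1}^{t_2}={}&\int_{t_1}^{t_2}\!\!\int\big(\e\pt_t\beta+v\pt_x\beta-\nabla^2\beta\,\pt_vU\cdot\mathbf J\big)d\mu\,dt\\
&+\lim_n\int_{t_1}^{t_2}\!\!\int_0^\infty vM\,\mathbf 1\cdot\big(\beta(U^n)_\inn-\beta(U^n)_\out\big)dv\,dt .
\end{aligned}
\end{equation}
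Indeed, the map $U\mapsto\nabla_y\beta(U)$ is continuous on $Y$. The chain rule therefore holds for $U^n$ by Lemma \ref{lem:trace}, and \eqref{approx} allows us to pass to the limit. Inequalities deduced from \eqref{green} and \eqref{chain} extend to $t_1=0$ by continuity.

We first apply \eqref{chain} to $G=(g_\ev,g_\od)$. Note that $\|G\|=\|g\|$, $\|\pt_vG\|=\|\pt_vg\|$ and $\|\mathbf J-\e^{-1}\pt_vG\|=\|Eg+F\|$. The boundary condition reads
\begin{equation}\label{Khat}
G(t,0,v)=\hat KG(t,0,-v)\quad(v>0),\qquad
\hat K=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}K\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\end{equation}
Let $S=(s_{ij})$ be symmetric and positive semidefinite, with $\hat K^TS\hat K\le S$. Let $S(x)$ be obtained from $S$ by replacing $s_{12}$ with $(1-2x)s_{12}$. Its eigenvalues lie between those of $S$. The function $S(x)G\cdot G$ is invariant under the reflection. Hence, for $\beta=S(x)y\cdot y$, the boundary term in \eqref{chain} is non-positive by \eqref{Khat}. Using $v=\pt_v+\pt_v^*$ we find
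\begin{equation}\label{energy}
\Big[\ip{S(x)G}G\Big]_0^t\le-\frac2\e\int_0^t\ip{S(x)\pt_vG}{\mathbf J}\,ds
-\frac{4s_{12}}\e\int_0^t\big(\ip{\pt_vg_\ev}{g_\od}+\ip{g_\ev}{\pt_vg_\od}\big)ds .
\end{equation}
The Kreiss matrix theorem \cite{Kre} states that if $\sup_m|\hat K^m|<\infty$, then there is a Hermitian $S$ with
\begin{equation}\label{kreiss}
\hat K^TS\hat K\le S,\qquad C^{-1}I\le S\le CI,
\end{equation}
where $C$ depends only on this supremum. Taking real parts, we may assume that $S$ is real. Under Assumption \ref{assK} all powers of $K$ are $\ell^1$-contractions, so $C$ is absolute.

\begin{lemma}\label{lem:wp}
Let $\sup_m|K^m|<\infty$ and $|E|\le L$. For every $g_0$ and $F$ there is a unique solution. It satisfies \eqref{A}, with $C$ depending only on $\sup_m|K^m|$.
\end{lemma}

\begin{proof}
With $S$ from \eqref{kreiss}, the right side of \eqref{energy} is at most
\[
\int_0^t\Big(-C^{-1}\e^{-2}\|\pt_vg\|^2+C\e^{-1}\|\pt_vg\|\big((1+L)\|g\|+\|F\|\big)\Big)ds .
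\]
Young's and Gronwall's inequalities give \eqref{A}, and hence uniqueness.

In the rest of this proof, constants may depend on $\e$, $L$ and a final time $T$. If $F=0$ and the differential equation has a right side $Z\in L^2Y'$, the same computation gives
\begin{equation}\label{apriori}
\sup_{[0,T]}\|g\|+\|g\|_{L^2Y}\le C(\|g_0\|+\|Z\|_{L^2Y'}).
\end{equation}
Let $\phi$ be a test function supported in $t<T$, and put
\[
\mathcal P\phi=-\e\pt_t\phi-v\pt_x\phi+\e^{-1}\pt_v^*\pt_v\phi+E\pt_v\phi .
\]
The function $\phi(T-t,x,-v)$ vanishes at $t=0$ and satisfies the boundary condition of \eqref{eq} with the matrix $K^T$, whose powers are bounded. We apply the same computation to it, and absorb $E\pt_v\phi$ by Young's and Gronwall's inequalities. This gives $\|\phi(0)\|+\|\phi\|_{L^2Y}\le C\|\mathcal P\phi\|_{L^2Y'}$. By the Hahn--Banach theorem, the functional $\mathcal P\phi\mapsto\e\ip{g_0}{\phi(0)}-\int\ip F{\pt_v\phi}dt$ is represented by some $g\in L^2(0,T;Y)$. This is \eqref{weak} on $[0,T)$.

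If $g_0\in C_c^\infty(\Omega)$, extend $g$ by $g_0$ for $t<0$. The extension satisfies the boundary condition, and $(\e\pt_t+v\pt_x)g\in L^2_{\rm loc}Y'$ across $t=0$. We apply \eqref{apriori} to $g^n-g^m$, starting at $t=-1$. It shows that $g^n$ converges in $H$, locally uniformly on $[0,T)$, so $g$ is continuous. By uniqueness we may let $T\to\infty$. General data follow by density and \eqref{A}.
\end{proof}

Assumptions \ref{assE} and \ref{assK} are in force from here to the end of Section \ref{sec:V}.

\subsection{Decay without electric field.}

\begin{lemma}\label{lem:free}
Let $E=0$, and let $g_0$ have zero mass if $K$ is conservative. Then $T\|g(T)\|^2\le C\delta^{-6}\|g_0\|^2$ for all $T>0$. In particular \eqref{B} holds.
\end{lemma}

\begin{proof}
Write $\hat K=\left(\begin{smallmatrix}a&b\\a'&b'\end{smallmatrix}\right)$, so that $a=\frac12\sum k_{ij}$. Since $|y_1|+|y_2|=\max\{|y_1+y_2|,|y_1-y_2|\}$, Assumption \ref{assK} says that $\hat K$ is an $\ell^\infty$-contraction:
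\begin{equation}\label{rows}
|a|+|b|\le1,\qquad|a'|+|b'|\le1 .
\end{equation}

\emph{Step 1: interior estimate.} Let $I=(t_1,t_1+\e)$ and $u\in\{g_\ev,g_\od\}$, and let $\bar u$ be the mean of $u$ over $I\times\Omega$ for $dt\,d\mu$. The flux of $u$ is $\e^{-1}\pt_vu$. With $s=(t-t_1)/\e$, the moments $(\sigma,j,p)=\int(1,v,v^2-1)uM\,dv$ satisfy
\[
\pt_s\sigma=-\pt_xj,\qquad\pt_x\sigma=-\pt_sj-\pt_xp-\e^{-1}j,\qquad|j|,|p|\le|\pt_vu|_M .
\]
On the unit square we have the Lions--Ne\v cas inequality $\|\sigma-\bar u\|_{L^2}\le C\|\nabla_{s,x}\sigma\|_{H^{-1}}$, see \cite[Ch.~I, \S2]{GR}. Together with \eqref{gauss} it gives
\begin{equation}\label{poinc}
\int_I\|u-\bar u\|^2dt\le CD_I(u),\qquad D_I(u):=\e^{-2}\int_I\|\pt_vu\|^2dt .
\end{equation}

\emph{Step 2: the means.} We have $\bar g_\od=0$, and $\bar g_\ev=0$ if $K$ is conservative. Otherwise fix $\zeta\in C_c^\infty(0,\infty)$ with $\int v\zeta M\,dv=1$ and put
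\[
\Gamma^\pm(u)=\lim_n\frac1\e\int_I\int_0^\infty vM\,u^n(t,0,\pm v)\,\zeta(v)\chi_0(s)\,dv\,dt .
\]
Apply \eqref{green} to $u-\bar u$ with $\phi=\chi_0(s)(1-x)\zeta(\pm v)$. It shows that the limits exist and, by \eqref{poinc}, that $\e|\Gamma^\pm(u)-\bar u|^2\le CD_I(u)$. By \eqref{Khat} we have $\Gamma^+(g_\ev)=a\Gamma^-(g_\ev)+b\Gamma^-(g_\od)$. Hence
\[
\e(1-a)^2\bar g_\ev^{\,2}\le C\big(D_I(g_\ev)+b^2D_I(g_\od)\big).
\]
Let $T\in\e\mathbb N$, $D_\ev=D_{(0,T)}(g_\ev)$, $D_\od=D_{(0,T)}(g_\od)$ and $D=D_\ev+D_\od$. Summing over consecutive intervals, we get in all cases
\begin{equation}\label{sumP}
\int_0^T\|g_\od\|^2dt\le CD_\od,\qquad\int_0^T\|g_\ev\|^2dt\le C\delta^{-2}(D_\ev+b^2D_\od).
\end{equation}

\emph{Step 3: two energy estimates.} Choose $\alpha_\ev,\alpha_\od\ge0$ with sum one and $\alpha_\ev(1-|a|)=\alpha_\od(1-|b'|)$. Then $b^2\le1-|a|\le2\alpha_\od$. By \eqref{rows} and convexity,
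\[
(ay_1+by_2)^2\le|a|y_1^2+(1-|a|)y_2^2,\qquad(a'y_1+b'y_2)^2\le(1-|b'|)y_1^2+|b'|y_2^2 .
\]
Thus $S=\operatorname{diag}(\alpha_\ev,\alpha_\od)$ is allowed in \eqref{energy}, and $2(\alpha_\ev D_\ev+\alpha_\od D_\od)\le\|g_0\|^2$. This matrix may be singular, but we still obtain
\begin{equation}\label{partial}
\min\{D_\ev,D_\od\}\le\|g_0\|^2,\qquad b^2D_\od\le\|g_0\|^2 .
\end{equation}
Next we use \eqref{energy} with $S$ from \eqref{kreiss}. By \eqref{sumP} and \eqref{partial},
\[
\|g(T)\|^2+D\le C\|g_0\|^2+C\delta^{-1}(D_\ev D_\od+b^2D_\od^2)^{1/2}\le C\|g_0\|^2+C\delta^{-1}\|g_0\|D^{1/2}.
\]
So $\|g(T)\|^2+D\le C\delta^{-2}\|g_0\|^2$. By \eqref{A} the bound on $\|g(T)\|$ holds for all $T>0$, and by \eqref{sumP} we have $\int_0^\infty\|g\|^2dt\le C\delta^{-4}\|g_0\|^2$. Restarting the solution at time $t$ gives $\|g(T)\|^2\le C\delta^{-2}\|g(t)\|^2$ for $t\le T$. Integration in $t$ completes the proof.
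\end{proof}

\subsection{The Lyapunov function.}

If $\beta$ is convex and $\mathbf J=\e^{-1}\pt_vU+EW$ for some vector $W$, then completing the square gives
\begin{equation}\label{square}
-\e^{-1}\nabla^2\beta\,\pt_vU\cdot\mathbf J\le\tfrac14L^2\,\nabla^2\beta\,W\cdot W .
\end{equation}
The right side does not contain $\e$. We choose $\beta$ so that it is compensated by $\pt_t\beta$.

\begin{lemma}\label{lem:lyap}
Let $T,\theta>0$ and $\kappa(t)=2e^{L^2(T-t)/2}$. The function
\begin{equation}\label{lyap}
\mathcal E(t)=\int_\Omega\sqrt{(g-\theta g^\circ)^2+\theta^2(\kappa(t)-1)(g^\circ)^2}\,d\mu
\end{equation}
is non-increasing on $[0,T]$. In particular \eqref{C} holds.
\end{lemma}

\begin{proof}
Put $q=y_1^2-2\theta y_1y_2+\theta^2\kappa y_2^2$ and $\beta=\sqrt{q+\eta^2}$ with $\eta>0$. We apply \eqref{chain} to $U=(g,g^\circ)$, for which $W=(g,0)$.

For each $t$ the function $\sqrt q$ is a norm on $\R^2$, and $\sqrt q\le\beta\le\sqrt q+\eta$. Both components of $U$ satisfy the same boundary condition. The triangle inequality and Assumption \ref{assK} therefore give
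\[
\mathbf 1\cdot\big(\beta(U^n)_\inn-\beta(U^n)_\out\big)\le2\eta .
\]
For the interior term we compute
\[
\pt_t\beta=-\frac{L^2}4\frac{\theta^2\kappa y_2^2}\beta,\qquad
\pt_{y_1}^2\beta=\frac{\theta^2(\kappa-1)y_2^2+\eta^2}{\beta^3},\qquad
\kappa q-(\kappa-1)y_1^2=(y_1-\theta\kappa y_2)^2 .
\]
The last identity gives $y_1^2\le\frac\kappa{\kappa-1}\beta^2$. Since $\kappa\ge2$, it follows that
\[
\pt_t\beta+\tfrac14L^2y_1^2\,\pt_{y_1}^2\beta\le\tfrac12L^2\eta .
\]
We insert these bounds and \eqref{square} into \eqref{chain} and let $\eta\to0$. This proves the monotonicity. For $\theta=\frac14e^{-L^2T/2}$ we get
\[
\|g(T)-\theta g^\circ(T)\|_1\le\mathcal E(T)\le\mathcal E(0)=\sqrt{1-\tfrac32\theta}\,\|g_0\|_1\le\big(1-\tfrac34\theta\big)\|g_0\|_1 .\qedhere
\]
\end{proof}

A similar argument gives a comparison principle.

\begin{lemma}\label{lem:dom}
Choose a conservative matrix $K^\sharp$ with $k^\sharp_{ij}\ge|k_{ij}|$. Let $g^\sharp$ be the solution with field $E$, matrix $K^\sharp$ and datum $|g_0|$. Then $|g|\le g^\sharp$, and hence $\|g(t)\|_1\le\|g_0\|_1$. If $K$ has non-negative entries and $g_0\ge0$, then $g\ge0$.
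\end{lemma}

\begin{proof}
The functions $p^\pm=g^\sharp\pm g$ have non-negative data, and
\[
p^\pm_\inn=\tfrac12(K^\sharp+K)p^\pm_\out+\tfrac12(K^\sharp-K)p^\mp_\out .
\]
This $4\times4$ boundary matrix has non-negative entries and column sums one. It therefore does not increase the sum of the negative parts. The convex function $\beta_\eta(y)=\sqrt{y^2+\eta^2}-y$ satisfies $2y_-\le\beta_\eta\le2y_-+\eta$ and $y^2\beta_\eta''\le\eta$. Apply \eqref{chain} and \eqref{square} to $\beta_\eta(p^+)+\beta_\eta(p^-)$, with $W=U=(p^+,p^-)$, and let $\eta\to0$. This gives $p^\pm\ge0$. The $L^1$ bound follows because $g^\sharp$ has constant mass. For the last claim use $\beta_\eta(g)$ in the same way.
\end{proof}

\subsection{From the $L^1$-norm to the weighted $L^2$-norm.}\label{sec:smooth}

Let $P_N$ be the projection onto the Fourier modes $e^{ikx}$ with $k\in2\pi\mathbb Z$ and $|k|\le N$.

\begin{lemma}\label{lem:avg}
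Let $u\in L^2(\R;Y)$ and $J,Z\in L^2(\R;H)$ satisfy $\e\pt_tu+v\pt_xu+\pt_v^*J=Z$ in distributions on $\R\times(\R/\mathbb Z)\times\R$. Then for $N\ge1$
\[
\trn{(1-P_N)u}^2\le CN^{-1/3}\big(\trn u^2+\trn{\pt_vu}^2+\trn J^2+\trn Z\,\trn u\big).
\]
\end{lemma}

\begin{proof}
Take the Fourier transform in $(t,x)$. For $|k|>N$ the equation becomes $ik(v-c)\hat u=\hat Z-\pt_v^*\hat J$, where $c$ is real and depends on the frequencies. Let $s=N^{-1/3}$ and $\zeta(v)=\max\{-1,\min\{1,(v-c)/s\}\}$. Pairing with $\zeta\hat u$ gives
\[
Ns\int_{|v-c|>s}|\hat u|^2M\,dv\le|\hat J|_M\big(|\pt_v\hat u|_M+s^{-1}|\hat u|_M\big)+|\hat Z|_M|\hat u|_M .
\]
By \eqref{gauss}, the integral of $|\hat u|^2M$ over $|v-c|\le s$ is at most $Cs(|\hat u|_M^2+|\pt_v\hat u|_M^2)$. We add the two parts and use Plancherel's theorem.
\end{proof}

From now on let $t_0=1/\lceil1+L^2\rceil$ and $\chi_1(t)=\chi_0(t/t_0)$.

\begin{lemma}\label{lem:smooth}
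For every $g_0\in H$ we have $\|g(t_0)\|\le\frac12\|g_0\|+e^{C(1+L^2)}\|g_0\|_1$. Moreover \eqref{D} holds.
\end{lemma}

\begin{proof}
Let $g^\sharp$ be as in Lemma \ref{lem:dom}. If $\psi$ is smooth and periodic in $x$, then $\phi=\psi+\check\psi$ has $\phi_\inn=\phi_\out\in\R\mathbf 1$. Since $(K^\sharp)^T\mathbf 1=\mathbf 1$, such $\phi$ are allowed in \eqref{weak} for $g^\sharp$. Hence the even part $g^\sharp_\ev$ satisfies its differential equation on the circle $\R/\mathbb Z$.

Put $u=\chi_1g^\sharp_\ev$. Lemma \ref{lem:avg} applies to $u$ with $Z=\e\chi_1'g^\sharp_\ev$. By \eqref{A} and $L^2t_0\le1$,
\[
t_0^{-1}\trn u^2+\trn{\pt_vu}^2+\trn J^2+t_0\trn Z^2\le C\|g_0\|^2 .
\]
Therefore
\begin{equation}\label{high}
|\chi_1g|\le2u,\qquad\trn{(1-P_N)u}^2\le CN^{-1/3}\|g_0\|^2 .
\end{equation}
For the low frequencies let $w=w(v)$ and $r\ge1$. By \eqref{gauss} and Young's inequality,
\begin{align*}
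|w|_M^2&\le r^{-2}|vw|_M^2+\sup_{|v|\le r}|w|\int|w|M\,dv\\
&\le Cr^{-2}(|w|_M^2+|w'|_M^2)+Cr^2e^{r^2/2}\Big(\int|w|M\,dv\Big)^2 .
\end{align*}
We apply this to the Fourier coefficients of $u(t)$ with $|k|\le N$. Each has $L^1(M\,dv)$-norm at most $C\|g_0\|_1$. By \eqref{A} we also have $\|g(t_0)\|\le C\|g(t)\|$ for $t\le t_0$. Thus
\[
t_0\|g(t_0)\|^2\le C\trn{\chi_1g}^2\le C(N^{-1/3}+r^{-2})\|g_0\|^2+Ct_0Nr^2e^{r^2/2}\|g_0\|_1^2 .
\]
The first claim follows on choosing $N^{1/3}=r^2$ to be a large absolute multiple of $1/t_0$. Since $1/t_0$ is an integer and $\|g(t)\|_1\le\|g_0\|_1$, iteration gives \eqref{D}.
\end{proof}

This completes the proof of Theorem \ref{main}.

\subsection{Estimates on the spatial derivative.}\label{sec:V}

The boundary condition in the next lemma was derived in \cite{HJZ} for smooth solutions.

\begin{lemma}\label{lem:dx}
Under the hypotheses of Theorem \ref{thmV}, $\pt_xg$ is the solution of \eqref{eq} with field $E$, source $F=(\pt_xE)g$, datum $\pt_xg_0$ and matrix
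$K'=\left(\begin{smallmatrix}-k_{00}&k_{10}\\k_{01}&-k_{11}\end{smallmatrix}\right)$.
\end{lemma}

\begin{proof}
Since $\sup_x|u|_M^2\le C\|u\|\|u\|_V$, the function $g$ is continuous in $(t,x)$ with values in $L^2(M\,dv)$. So $g(t)$ satisfies the boundary condition for every $t\ge0$. Extend $g$ by zero for $t<0$. Then
\[
v\pt_xg=\e g_0\,\delta_{t=0}-(\e\pt_t+\e^{-1}\pt_v^*\pt_v)g-\pt_v^*(Eg).
\]
The right side is continuous in $x\in[0,1]$ as a distribution in $(t,v)$. Its last term vanishes at $x=0,1$, and the operator in brackets commutes with $v\mapsto-v$. Hence $v\pt_xg$ satisfies the boundary condition with matrix $K$. Dividing by $v\ne0$, we see that $\pt_xg$ satisfies it with $K'$, in distributions.

The matrix $K'$ satisfies Assumption \ref{assK}. Let $w$ be the solution with zero field, source $\pt_x(Eg)$, matrix $K'$ and datum $\pt_xg_0$, extended by zero. It suffices to show that $w=\pt_xg$. Let $z$ be a mollification in time of $\pt_xg-w$. It vanishes for $t\le-1$, all its time derivatives are in $L^2_{\rm loc}(\R;H)$, and
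\[
v\pt_xz+\e^{-1}\pt_v^*\pt_vz=-\e\pt_tz,\qquad z_\inn=K'z_\out .
\]
By H\"ormander's theorem \cite{Hor}, $z$ is smooth for $0<x<1$. For $\pm v>0$ the equation is parabolic with smooth coefficients, with $\pm x$ in the role of time. Local parabolic regularity, applied to all $\pt_t^mz$ together, gives smoothness up to the outgoing boundary. The incoming values are then smooth, and the same theory gives smoothness up to the incoming boundary. Thus $z$ is smooth except at $(x,v)=(0,0)$ and $(1,0)$.

We test Kato's inequality $(\e\pt_t+v\pt_x+\e^{-1}\pt_v^*\pt_v)|z|\le0$ with
\[
\psi=\chi(\eta v)-\chi(v/\eta)\big[\chi(x/\eta^3)+\chi((1-x)/\eta^3)\big],\qquad\eta\text{ small}.
\]
This function is non-negative and vanishes near the two exceptional points. It equals the same even function of $v$ at both ends, so the boundary term has the right sign by Assumption \ref{assK}. Moreover,
\[
|v\pt_x\psi|+|\pt_v^*\pt_v\psi|\le C\eta^{-2}1_{A_\eta}+C1_{|v|\ge1/\eta},\qquad\mu(A_\eta)\le C\eta^4 .
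\]
By the Cauchy--Schwarz inequality,
\[
\int|z(t)|\psi\,d\mu\le C\e^{-2}\int_{-1}^t\big(\|z1_{A_\eta}\|+\|z1_{|v|\ge1/\eta}\|\big)ds .
\]
The right side tends to zero with $\eta$. Hence $z=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmV}]
Let $w$ be the solution with field $E$, matrix $K'$, datum $w_0=\pt_xg_0$ and no source. By Lemma \ref{lem:dx} and \eqref{A},
\begin{equation}\label{diff}
\|w(t)-\pt_xg(t)\|\le C\|g_0\|\qquad(0\le t\le t_0).
\end{equation}
For $0<r<\frac14$ take $\vartheta\in C_c^\infty(0,1)$ with $0\le\vartheta\le1$, $\vartheta=1$ on $[r,1-r]$ and $|\vartheta'|\le C/r$.

Near the boundary we use \eqref{high} for $w$, together with $\sup_x|P_Nu|_M^2\le CN\|u\|^2$. With $N=r^{-3/4}$ this gives
\[
\trn{(1-\vartheta)\chi_1w}^2\le C(N^{-1/3}+Nr)\|w_0\|^2\le Cr^{1/4}\|w_0\|^2 .
\]
In the interior we apply Lemma \ref{lem:avg} to $\vartheta\chi_1w$, with $Z=(\e\chi_1'\vartheta+v\chi_1\vartheta')w$. With $N=r^{-4}$, and using \eqref{gauss} and \eqref{A}, this gives
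\[
\trn{(1-P_N)(\vartheta\chi_1w)}^2\le CN^{-1/3}r^{-1}\|w_0\|^2\le Cr^{1/4}\|w_0\|^2 .
\]
Finally $\vartheta w=\pt_x(\vartheta g)-\vartheta'g+\vartheta(w-\pt_xg)$, so $\|P_N(\vartheta w)\|\le Cr^{-4}\|g_0\|$ on $[0,t_0]$ for this $N$. Altogether,
\[
t_0\|w(t_0)\|^2\le C\trn{\chi_1w}^2\le Cr^{1/4}\|w_0\|^2+Ct_0r^{-8}\|g_0\|^2 .
\]
We choose $r^{1/4}$ to be a small absolute multiple of $t_0$ and use \eqref{diff}. After a time shift we obtain
\[
\|\pt_xg(t+t_0)\|\le\tfrac12\|\pt_xg(t)\|+Ct_0^{-16}\|g(t)\|\qquad(t\ge0).
\]
We iterate this inequality and insert \eqref{decay}. Intermediate times are covered by \eqref{A} and \eqref{diff}. The claim follows after enlarging $C_*$.
\end{proof}

\subsection{Necessity of the constraint on the feedback.}\label{sec:nec}

The destabilizing field holds a packet of particles in a harmonic trap and drives it against one end of the interval. It then collects the reflected and the transmitted part and merges them again.

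\begin{proof}[Proof of Theorem \ref{thmN}]
If Assumption \ref{assK} holds, then (S1) and (S2) follow from Lemma \ref{lem:dom} and Theorem \ref{main}. Otherwise we may assume, after passing to $\check g$, that $\nu:=k_{00}+k_{01}>1$. In the variables $t/\e^2$ and $x/\e$, and with field $\e E$, the problem is \eqref{VFP} with $\e=1$ on an interval $(0,\ell)$. We use these variables and put
\[
\mathcal A=\pt_t+v\pt_x-(E+v)\pt_v+\pt_v^2 .
\]
Let $f\ge0$ be a solution, and let $\Psi$ be smooth with compact support in $v$. By \eqref{green},
\begin{equation}\label{mono}
\mathcal A\Psi\ge0,\quad\Psi_\out\le K^T\Psi_\inn\qquad\Longrightarrow\qquad\int f\Psi\,dx\,dv\ \text{ is non-decreasing}.
\end{equation}
Fix a smooth, convex, non-increasing $\Theta$ with $\Theta(0)=1$ that vanishes exactly on $[1,\infty)$. Then $\mathcal Aq\le0$ implies $\mathcal A\Theta(q)\ge0$. For $\omega\ge0$ and a smooth path $\gamma(t)$ put
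\[
Q(y,u)=\omega^2y^2+\tfrac12u^2+\tfrac12(u+y)^2,\qquad E_\gamma(t,x)=\omega^2(x-\gamma)-\gamma'-\gamma'' .
\]
With $E=E_\gamma$, $y=x-\gamma$ and $u=v-\gamma'$ we have $\mathcal Ay=u$ and $\mathcal Au=-\omega^2y-u$. Hence
\begin{equation}\label{AQ}
\mathcal AQ=2-u^2-\omega^2y^2\le2,\qquad\text{and}\qquad\mathcal AQ\le2-\tfrac12Q\ \text{ if }\omega\ge1 .
\end{equation}

\emph{Step 1: splitting a packet.} Let $B,r>0$ be such that $Q\le B$ implies $|y|\le r$. Let $\gamma$ be non-increasing on $[0,\tau]$, with
\begin{gather}
r<\gamma(0)<\ell-r,\qquad-\ell/2+r<\gamma(\tau)<-r,\label{path1}\\
\gamma''+\gamma'+\omega^2\gamma=0\ \text{ and }\ \gamma'<-\sqrt{2B}\qquad\text{whenever }|\gamma|\le r .\label{path2}
\end{gather}
Define
\begin{align*}
\varphi(t,x,v)&=\Theta\Big(\frac{Q(x-\gamma,v-\gamma')+2(\tau-t)}B\Big),\\
\Psi(t,x,v)&=\nu\varphi(t,x,v)+\varphi(t,-x,-v)+\varphi(t,x-\ell,v).
\end{align*}
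By \eqref{AQ}, $\mathcal A$ maps the three terms to non-negative functions if the field is $E_\gamma(t,x)$, $-E_\gamma(t,-x)$ and $E_\gamma(t,x-\ell)$, respectively. Their supports in $x$ lie in the intervals of radius $r$ around $\gamma$, $-\gamma$ and $\ell+\gamma$. By \eqref{path1} the third interval never meets the others. The first two meet only if $|\gamma|\le r$, and then both fields equal $\omega^2x$ by \eqref{path2}. So there is a bounded field for which $\mathcal A\Psi\ge0$; we take it to be zero outside these intervals.

By \eqref{path2} we also have $\varphi(t,0,v)=0$ for $v>0$. Therefore
\[
\Psi_\inn=\varphi(t,0,-v)\mathbf 1,\qquad\Psi_\out=\varphi(t,0,-v)\,(\nu,0)^T\le K^T\Psi_\inn .
\]
For $0<x<\ell$ we have $\Psi(0)=\nu\varphi(0)$ and $\Psi(\tau)\le1$. Thus \eqref{mono} gives
\begin{equation}\label{split}
\int_{\operatorname{supp}\Psi(\tau)}f(\tau)\,dx\,dv\ge\nu\int f(0)\varphi(0)\,dx\,dv .
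\end{equation}

\emph{Step 2: proof of (a).} Choose $\rho\in(0,\ell/8)$ small and $B>2$ large, so that
\[
\lambda:=\nu\,\Theta(144\rho^2/\ell^2+6/B)>1 .
\]
Then choose $\omega\ge1$ with $r:=\sqrt B/\omega<\rho$. Let $\tau=1$. Take a smooth non-increasing path satisfying \eqref{path2}, with $\gamma(0)=\ell/2$, $\gamma(1)=-\ell/2+\rho$ and $\gamma'(0)=\gamma'(1)=0$. To obtain it, solve the differential equation in \eqref{path2} with $\gamma(1/2)=0$ and $-\gamma'(1/2)$ large. This solution crosses $[-2r,2r]$ in a short time and at high speed, and we extend it monotonically beyond that crossing.

Put $Q_c=Q(x-\ell/2,v)$ and $\Phi=\varphi(0)=\Theta((Q_c+2)/B)$. On the support of $\Psi(1)$, the triangle inequality for $\sqrt Q$ gives $\sqrt{Q_c}\le\sqrt B+\sqrt{Q(\rho,0)}\le3\omega\rho$. Define $T>1$ by $Be^{(T-1)/2}=(\omega\ell/4)^2$. On $[1,T]$ we use the field $\omega^2(x-\ell/2)$ and the function
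\[
\tilde\Psi=\Theta\Big(\frac{e^{-(T-t)/2}(Q_c-4)+6}B\Big).
\]
It is supported in $|x-\ell/2|\le\ell/4$, and $\mathcal A\tilde\Psi\ge0$ by \eqref{AQ}. Moreover $\tilde\Psi(T)=\Phi$, and $\tilde\Psi(1)\ge\lambda/\nu$ on the support of $\Psi(1)$. By \eqref{mono} and \eqref{split} we get $\int f(T)\Phi\ge\lambda\int f(0)\Phi$. Extending the field periodically proves (a).

\emph{Step 3: proof of (b).} Suppose that (S1) and (S2) hold. We use Step 1 with $\omega=0$, $r=\ell/8$ and $B=r^2/4$. Let $\gamma$ solve $\gamma''+\gamma'=0$ with $\gamma(0)=\ell/4$ and $\gamma(\tau)=-\ell/4$. Then \eqref{path1} and \eqref{path2} hold for small $\tau$, and the field is zero. Take a non-negative datum of unit mass, concentrated near $(\gamma(0),\gamma'(0))$. By (S1) and \eqref{split} it has a solution whose mass at time $\tau$ is at least $\nu\Theta(3\tau/B)$. This number tends to $\nu>1$ as $\tau\to0$.

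On the other hand, a fixed field-free solution of unit initial mass has mass $1+o(1)$ at time $\tau$, by continuity. For small $\tau$ the difference of the two is a field-free solution $f$ with zero initial mass and with mass $m>0$ at time $\tau$.

From time $\tau$ on we apply the periodic field of (a). Write $f(\tau)=mM/\ell+f_1$, where $f_1$ has zero mass. By (S1) and (a), the first datum has a solution that is unbounded in $L^1$. By (S1), applied to the positive and negative parts, $f_1$ has a solution, which tends to zero by (S2). Their sum continues $f$ to an unbounded solution with zero initial mass and bounded field. This contradicts (S2).
\end{proof}

It remains to justify the example given after Theorem \ref{thmN}. If $K$ is a Euclidean contraction with non-negative entries, the problem is well posed by Lemma \ref{lem:wp}. Formula \eqref{chain} also holds for $\beta=(y_-)^2$, because $u\mapsto u_-$ is continuous on $Y$. Its boundary term is non-positive, since $|(Ky)_-|\le|Ky_-|\le|y_-|$. By \eqref{square} we get $\frac d{dt}\|g_-\|^2\le\frac12L^2\|g_-\|^2$, and (S1) follows.

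\section{Conclusion.}

A feedback matrix whose columns have $\ell^1$-norm at most one damps zero-mass perturbations of the VFP equation for every bounded electric field, with constants independent of the Knudsen number. Among matrices with non-negative entries, these are exactly the ones that preserve positivity and stabilize for all bounded fields. The necessity of the condition for matrices with negative entries, and the optimal dependence of the rate on the size of the field, remain open.

\end{document}
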